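# A Staircase Law for Additive Counter Sketches of Slowly Varying Flow Size Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Optimized Flow Sampling Sketch of Veitch and Tune makes each counter worth about one third of a perfectly sampled flow. We determine how far this can be improved by any sketch in which a packet adds a hash-dependent increment to a single $b$-bit counter. The counter may be any finite abelian group, and the increments and load are arbitrary. We work in the usual Poisson model, with slowly varying flow size distributions on $\{1,\dots,W\}$, such as truncated geometrics of fixed tail ratio, and let $W\to\infty$. Suppose $b$ lies between $m\log_2W$ and $(m+1)\log_2W$ for a fixed integer $m\ge1$, with a diverging margin at each end. Then the best Cramér–Rao bound, for every flow size, is asymptotically that of Flow Sampling with
$$T_m=\max_{\lambda\ge0}\ \lambda\Pr\{\mathrm{Poisson}(\lambda)<m\}$$
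flows per counter. The capacity of a counter is therefore a staircase in its width, with steps at heights $1/e,\ 0.840,\ 1.371,\dots$ In particular, $1/e$ cannot be beaten until the counter is wide enough to hold two flows. We give a keyless sketch attaining each step, and show that eviction attains $m$ at the same width.

**Index Terms—** Cramér–Rao lower bounds, Fisher information, flow size distribution, random access, sampling, sketching.

## I. INTRODUCTION

A router that measures the distribution of flow sizes has time to do very little with each packet. The statistical benchmark for this task is Flow Sampling (FS), which records the exact sizes of a random subset of flows [2]. It requires a table of flow keys. The counter array of Kumar et al. [3] needs no table: it hashes each packet to a counter and increments it. The price is that colliding flows are added together.

Veitch and Tune [1] combined the two. Their Flow Sampling Sketch (FSS) thins the flows before they reach the array, and its optimized form, OFSS, selects the load that minimizes the Cramér–Rao lower bound (CRLB). On truncated geometric models they found numerically that the best load is near one flow per counter and the efficiency near $1/3$. They obtained higher efficiencies from the Eviction Sketch (ESk) of Ribeiro et al. [4], which must consult an ownership variable for each packet.

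OFSS optimizes only the load, but the same update cost allows much more freedom. The increment could depend on the hash of the flow. The counter could be divided into fields, or could use modular or exclusive-or arithmetic. Different classes of flow could be layered at different bit positions and sampled at different rates. There is room for such schemes, since a 32-bit counter is over three times wider than a flow of at most 1000 packets requires.

This paper finds the optimum over all of them, which we call *additive sketches*. Define the *yield* of a sketch as the number of perfectly sampled flows per counter that would give the same CRLB. For slowly varying distributions with maximum flow size $W\to\infty$, we show that the best yield of a $b$-bit counter tends to
$$T_m=\max_{\lambda\ge 0}\ \lambda e^{-\lambda}\sum_{j=0}^{m-1}\frac{\lambda^j}{j!}\qquad\text{whenever}\qquad W^m\ll 2^b\ll W^{m+1}.\tag{1}$$

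Our main contribution is the converse. It holds at every load, for every flow size, and even if the estimator is given the flow keys. It does not follow from counting bits, which suggests only the smooth limit $b/\log_2W$. The proof rests on two facts. First, a flow whose increment satisfies a short integer relation with those of other flows carries almost no information, and this remains true when summed over any number of such flows. Second, the expected number of remaining flows is at most $T_m$, however the increments are chosen.

Our second contribution is a matching construction, the Coded Flow Sampling Sketch (CFSS), which uses random increments modulo a prime. We also show that eviction reaches a yield of $m$ at the same width. The advantage of eviction therefore cannot be removed by a better choice of increments.

The idea behind the construction has precedents. Rottenstreich et al. [5] use hash-dependent increments to identify a few colliding items in a counting Bloom filter, and Bar-David et al. [6] use codes to resolve collisions of bounded order on the adder channel. The number $T_m$ is the throughput of slotted ALOHA when up to $m$ simultaneous packets can be received. In that literature [7], [8] the reception rule is an assumption, whereas here we must show that no additive scheme does better. Minero et al. [9] prove converses for random access in which users may adjust their rates, a freedom that flows do not have.

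For flow measurement itself, Counter Braids [10] reach the entropy limit using known keys and several counters per flow. Chen et al. [11] give space bounds for estimating the size histogram that are tight up to constant factors. Pettie and Wang [12] study Fisher information per bit for cardinality estimation. We know of no earlier sharp limit on flow size information over all additive update rules.

Section II sets up the model. Section III bounds the number of flows that escape short relations, and Section IV uses this to prove the converse. Section V defines and analyzes CFSS. Section VI assembles the staircase and compares it with OFSS and eviction. Section VII concludes.

## II. ADDITIVE SKETCHES AND FISHER INFORMATION

We write $[W]=\{1,\dots,W\}$, measure entropy in nats, and use $\|\cdot\|$ for the $L^2$ norm of a random variable. We set $T_0=0$.

### A. Modeling Framework

The flow size distribution is $\boldsymbol\theta=(\theta_1,\dots,\theta_W)$, with $W\ge2$, positive entries and unit sum.

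**Definition: Additive sketch.** There are $A$ counters. Counter $i$ takes values in a finite abelian group $G_i$ with $|G_i|\le2^b$, and starts at zero. A hash of the flow key either discards the flow, or assigns it one counter $i$ and an increment $v\in G_i$. Each packet of the flow adds $v$ to that counter.

We adopt the Poisson model of [1]. The numbers of flows of size $k$ assigned to $(i,v)$ are independent Poisson variables with means $\nu_i(v)\theta_k$. The intensities $\nu_i(v)\ge0$ are design parameters. They may depend on a random *seed*, which takes finitely many values and is known to the estimator. If flow $f$ has size $x_f$ and increment $v_f$, then counter $i$ ends at
$$C_i=\sum_{f\text{ assigned to }i}x_fv_f .$$

FSS with $b$-bit wrap-around counters is the case $G_i=\mathbb Z_{2^b}$, $v=1$. Product groups cover any linear code that fits in one memory word. More generally, the definition covers all commuting, invertible updates of a $b$-bit register. Such updates generate an abelian group, and the reachable states can be identified with a quotient of it.

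### B. Fisher Information and Yield

Let $\mathbf J$ be the Fisher information of the seed and all $A$ counters. A *direction* is a vector $\mathbf a\in\mathbb R^W$ with zero sum. The constrained CRLB [14] for $\theta_k$ is
$$\mathcal I^+_{kk}=\sup_{\mathbf a:\,a_k\ne0}\ \frac{a_k^2}{\mathbf a^T\mathbf J\mathbf a},$$
with the supremum over directions. For FS with $n$ flows, $\mathbf a^T\mathbf J\mathbf a=n\sum_ka_k^2/\theta_k$ and $\mathcal I^+_{kk}=\theta_k(1-\theta_k)/n$. We therefore define the yield for $\theta_k$ as
$$\eta_k=\frac{\theta_k(1-\theta_k)}{A\,\mathcal I^+_{kk}} .\tag{2}$$

We use one standard fact [15]. If an observable $O$ is a function of fuller data whose score in direction $\mathbf a$ is $S$, then the score of $O$ is $\mathbb E[S\mid O]$. Revealing more data therefore cannot reduce Fisher information. Also, for any function $\hat S$ of $O$, the information in $O$ obeys
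$$\mathbf a^T\mathbf J\mathbf a=\|\mathbb E[S\mid O]\|^2\ \ge\ \|S\|^2-\|S-\hat S\|^2 .\tag{3}$$

### C. Slowly Varying Distributions

For $R\ge1$, let $\Theta(W,R)$ be the set of distributions satisfying
$$|\ln\theta_{k+1}-\ln\theta_k|\le\frac{\ln R}{W-1},\qquad 1\le k<W .$$
It contains the truncated geometric $\mathrm{TG}(W,R)$, the main model of [1]. Its members have $\max_k\theta_k\le R\min_k\theta_k$, and hence $1/(RW)\le\theta_k\le R/W$.

## III. MASKED AND EXPOSED FLOWS

This section concerns the increments in a single counter $G$. Flow sizes play no role yet.

### A. Masking

Fix an integer $m\ge0$ and put $L=\lfloor2^{b/(m+1)}\rfloor$, so that $(L+1)^{m+1}>2^b$.

An increment $v$ is *masked* by a list $\mathcal S$ of increments if
$$zv+z_1v_1+\dots+z_jv_j=0\tag{4}$$
for some entries $v_1,\dots,v_j$ at distinct positions of $\mathcal S$, with $0\le j\le m$, and integers $1\le z\le L$, $|z_i|\le L$. We call (4) a *short relation* for $v$, and $v_1,\dots,v_j$ its *partners*. Otherwise $v$ is *exposed* to $\mathcal S$. An increment exposed to a list is exposed to every sublist.

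A *chain* is a sequence of increments, each exposed to the list of its predecessors.

**Lemma 1:** Every chain has length at most $m$.

*Proof:* Take any $m+1$ increments. Two of their $(L+1)^{m+1}$ combinations with coefficients in $\{0,\dots,L\}$ must coincide. The difference is a nontrivial relation with coefficients at most $L$ in absolute value. The last increment with a nonzero coefficient is masked by its predecessors. ∎

### B. An Inequality for Birth Processes

Let $e_\lambda(t)=\lambda e^{-\lambda t}$ for $t\ge0$, and let $*$ denote convolution on $[0,\infty)$. Consider a process that starts in state 0, moves from $j$ to $j+1$ at rate $\lambda_j$, and stops in state $m$. Its expected jump rate at time 1 is
$$h(\lambda_0,\dots,\lambda_{m-1})=\sum_{j=0}^{m-1}(e_{\lambda_0}*\dots*e_{\lambda_j})(1).$$

**Lemma 2:** If $\lambda_0\ge\dots\ge\lambda_{m-1}\ge0$, then $h\le T_m$.

*Proof:* We begin with an elementary case of Ibragimov's theorem [16]. Call a smooth nonnegative function unimodal if it is nondecreasing and then nonincreasing, where either phase may be empty. Let $x$ be unimodal, $\lambda>0$ and $y=e_\lambda*x$. Then $y'=\lambda(x-y)$, so
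$$y'(0)\ge0,\qquad (e^{\lambda t}y')'=\lambda e^{\lambda t}x' .$$
Once $y'$ is negative, it therefore stays negative. Thus $y$ is unimodal, and
$$y'(1)\ge0\quad\Longrightarrow\quad y'\ge0\text{ on }[0,1].\tag{5}$$

Now fix $\Lambda$, and take a maximizer of $h$ on the compact set $\Lambda\ge\lambda_0\ge\dots\ge\lambda_{m-1}\ge0$. If its positive rates all equal some $\lambda$, then $h\le\lambda\Pr\{\mathrm{Poisson}(\lambda)<m\}\le T_m$.

Otherwise there is an $i$ with $\beta:=\lambda_{i-1}>\lambda_i=:\gamma>0$. Put
$$g=e_{\lambda_0}*\dots*e_{\lambda_{i-1}},\qquad F=\sum_{j=i}^{m-1}e_{\lambda_i}*\dots*e_{\lambda_j},\qquad \chi=e_\beta*g,\qquad\psi=\chi*F .$$
Here $F(t)$ is the expected rate at time $t$ of the process started in state $i$. It is positive, and it is nonincreasing because the rates are. Both $\chi$ and $\psi$ come from a nonincreasing function by repeated convolution with exponentials. Hence both satisfy (5), and both vanish at 0.

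The terms of $h$ involving $\lambda_{i-1}$ sum to $(g+g*F)(1)$, and those involving $\lambda_i$ sum to $(g*F)(1)$. Since $\partial e_\lambda/\partial\lambda=\lambda^{-2}(e_\lambda*e_\lambda)'$,
$$\beta^2\frac{\partial h}{\partial\lambda_{i-1}}=\chi'(1)+\psi'(1),\qquad \gamma^2\frac{\partial h}{\partial\lambda_i}=(e_\gamma*g*F)'(1).$$

Lowering $\lambda_{i-1}$ is feasible, so $\chi'(1)+\psi'(1)\ge0$. If $\chi'(1)<0$, this gives $\psi'(1)>0$. If $\chi'(1)\ge0$, then (5) gives
$$\psi'(1)=(\chi'*F)(1)\ge F(1)\chi(1)>0 .$$
In both cases $\psi'(1)>0$, and so $\psi'\ge0$ on $[0,1]$.

Laplace transforms verify that $e_\gamma=\frac\gamma\beta e_\beta+(1-\frac\gamma\beta)\,e_\gamma*e_\beta$. Therefore
$$\gamma^2\frac{\partial h}{\partial\lambda_i}=\frac\gamma\beta\,\psi'(1)+\Big(1-\frac\gamma\beta\Big)(e_\gamma*\psi')(1)>0 .$$
Raising $\lambda_i$ is feasible, so this contradicts maximality. ∎

### C. The Number of Exposed Flows

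**Theorem 3:** Let a list $\mathcal S$ contain $\mathrm{Poisson}(\nu(v))$ copies of each $v\in G$, independently. For every $\nu$, the expected number of entries exposed to the rest of $\mathcal S$ is at most $T_m$.

*Proof:* For a list $\mathcal K$, let $\lambda(\mathcal K)$ be the total $\nu$-mass of the increments exposed to $\mathcal K$. A Poisson variable $N$ satisfies $\mathbb E[N\phi(N-1)]=\mathbb E[N]\,\mathbb E[\phi(N)]$ for bounded $\phi$. Applying this to the multiplicity of each $v$ shows that the required expectation equals $\mathbb E\lambda(\mathcal S)$.

Let copies of each $v$ arrive at rate $\nu(v)$, and take $\mathcal S$ to be the arrivals up to time 1. Keep an arrival if it is exposed to those kept before it, and let $\mathcal K_t$ be the list kept by time $t$. Since $\mathcal K_1$ is a sublist of $\mathcal S$, we have $\lambda(\mathcal S)\le\lambda(\mathcal K_1)$.

The process $\mathcal K_t$ is Markov with jump rate $\lambda(\mathcal K_t)$. This rate never increases, and by Lemma 1 there are at most $m$ jumps. Condition on the whole sequence of states visited. The holding times are then independent exponentials with nonincreasing rates, so Lemma 2 gives $\mathbb E\lambda(\mathcal K_1)\le T_m$. ∎

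## IV. THE LIMIT ON ADDITIVE SKETCHES

**Theorem 4:** Fix an integer $m\ge0$ and $R\ge1$. There are constants $\varepsilon_0,c_0>0$, depending only on $m$ and $R$, with the following property. If
$$\varepsilon:=\big(2^b/W^{m+1}\big)^{1/(5m+5)}\le\varepsilon_0,$$
then every additive sketch with $b$-bit counters satisfies
$$\eta_k\le T_m+c_0\,\varepsilon\qquad\text{for all }\boldsymbol\theta\in\Theta(W,R),\ k\in[W].$$
This remains true if the estimator is told the counter and increment of every flow.

The proof occupies this section. Constants in $O(\cdot)$ depend only on $m$ and $R$, and $\varepsilon_0$ is taken small enough for each step. Note that $1\le L\le\varepsilon^5W$. Set
$$w=\lceil\varepsilon W\rceil\ge L\varepsilon^{-4},\qquad K=\lceil\varepsilon^{-2}\rceil,\qquad\delta=3Rw/W=O(\varepsilon).$$

### A. Decomposition into Flat Blocks

Let $u$ be an integer with $(1-\varepsilon)w<u\le w$, to be chosen below, and put $p=1/u$. Cover all but fewer than $2u$ points of $[W]$ by disjoint intervals of length $u$, called *blocks*. Since $W\ge2w$, we can arrange that one block $I_*$ has $k$ as an endpoint.

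Replace $\boldsymbol\theta$ on each block by its minimum there, and by zero off the blocks. Each covered entry retains a fraction at least $1-Rw/W$ of its value, and the uncovered mass is at most $2Rw/W$. The resulting step function has mass at least $1-\delta$. Scale it down to have mass exactly
$$\mu=(1-\delta)u/w=1-O(\varepsilon),$$
and call it $\tilde{\boldsymbol\theta}$. Its height on $I_*$ is $\rho=(1-O(\varepsilon))\theta_k$, with $\rho\le\theta_k$.

Split the flows into two independent Poisson families: *active* flows with size intensity $\tilde{\boldsymbol\theta}$, and *passive* flows with size intensity $\boldsymbol\theta-\tilde{\boldsymbol\theta}$. An active flow has size
$$x_f=s_f+r_f ,$$
where $s_f$ is the left end of its block, and $r_f$ is uniform on $\{0,\dots,u-1\}$ and independent of $s_f$. Define
$$M_f=\mathbf 1\{s_f=\min I_*\},\qquad Z_f=\mathbf 1\{r_f=k-\min I_*\}.$$
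Their means are $q=u\rho/\mu=O(\varepsilon)$ and $p$. The event $Z_f=1$ places $r_f$ at an end of its range. An active flow has size $k$ exactly when $M_f=Z_f=1$.

Let $B$ consist of the seed and the list of active flows, with their counters and increments but not their sizes. Let $Y=(Y_1,\dots,Y_A)$, where $Y_i=\sum r_fv_f$ over the active flows of counter $i$. Put
$$P_f=\Pr\{Z_f=1\mid B,Y\},\qquad V=\mathbb E\sum_{f\text{ active}}(P_f-p)^2 .$$

### B. From Fisher Information to Posteriors

We perturb the dependence between $s_f$ and $r_f$ while keeping both marginals fixed. The same device is used in lower bounds for distributed correlation estimation [13]. Here it removes all cross terms between flows.

**Lemma 5:** $\eta_k\le(1+O(\varepsilon))\,V/(Ap)$.

*Proof:* For small $t$, let an active flow choose the block $I_*$ with probability $q+t(Z_f-p)$, and otherwise choose among the remaining blocks in their original proportions. Leave everything else unchanged. The size distribution becomes $\boldsymbol\theta+t\mathbf a$, where $\mathbf a$ is a direction with $a_k=\mu p(1-p)$.

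Reveal $B$, $Y$, all the $s_f$, and all passive flows with their sizes. These determine the counter values, and the counter and increment of every flow. If the $r_f$ were revealed too, the score at $t=0$ would be
$$\sum_f\frac{(Z_f-p)(M_f-q)}{q(1-q)} .$$
At $t=0$, given $B$, the $s_f$ and the passive flows are independent of the $r_f$. The score of the revealed data is therefore this sum with $P_f$ in place of $Z_f$. Given $(B,Y)$, the $M_f$ are independent with mean $q$, so
$$\mathbf a^T\mathbf J\mathbf a\le\frac{V}{q(1-q)} .$$
Using (2) and $\mu pq=\rho$,
$$\eta_k\le\frac{\theta_k\,\mathbf a^T\mathbf J\mathbf a}{Aa_k^2}\le\frac{\theta_k}{\mu\rho(1-p)^2(1-q)}\cdot\frac V{Ap}.$$
The first factor is $1+O(\varepsilon)$. ∎

### C. Choice of the Block Length

The load is unrestricted, so we must rule out the possibility that a great many flows each contribute a little to $V$. We do this by choosing $u$. Let $D(x\|p)$ be the relative entropy between Bernoulli distributions.

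**Lemma 6:** For some integer $u$ with $(1-\varepsilon)w<u\le w$,
$$\mathbb E\sum_fD(P_f\|p)\le Ap\,(m+1)\ln(L+1)/\varepsilon .$$

*Proof:* For any integer $1\le u\le w$, let $H_u$ be the value of $H(Y\mid B)$ when active flows have intensities $(1-\delta)(u/w)\nu_i$ and the $r_f$ are uniform on $u$ consecutive integers. Which consecutive integers are used does not matter, because a shift adds a function of $B$ to $Y$.

Reveal the vector $Z=(Z_f)$. Flows with $Z_f=1$ then contribute known terms to $Y$. The other flows have $r_f$ uniform on $u-1$ consecutive integers, and they form a Poisson family with intensities $(1-\delta)((u-1)/w)\nu_i$. Hence $H(Y\mid B,Z)=H_{u-1}$.

The $Z_f$ are independent given $B$, so the sum of their individual mutual informations with $Y$ is at most the joint one:
$$\mathbb E\sum_fD(P_f\|p)\le I(Z;Y\mid B)=H_u-H_{u-1}.$$
Now $0\le H_u\le Ab\ln2\le A(m+1)\ln(L+1)$. The differences telescope over the $\lceil\varepsilon w\rceil$ permitted values of $u$. One of them is therefore at most $A(m+1)\ln(L+1)/(\varepsilon w)$, and $1/w\le p$. ∎

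Fix this $u$, and put $\tau=4/K$. Since $u\ge L\varepsilon^{-4}/2$ and $K\le2\varepsilon^{-2}$,
$$\tau\le4\varepsilon^2,\qquad\tau u\ge L\varepsilon^{-2}\ge e(L+1),\qquad KL/u\le4\varepsilon^2 .\tag{6}$$

**Lemma 7:** $\mathbb E\sum_f(P_f-p)^2\,\mathbf 1\{P_f\le\tau\}=O(\varepsilon)Ap$.

*Proof:* For $0\le x\le\tau$, Taylor's formula gives
$$D(x\|p)\ge x\ln\frac xp-x+p=(x-p)^2\int_0^1\frac{(1-s)\,ds}{p+s(x-p)} .$$
The integral is at least
$$\int_0^1\frac{(1-s)\,ds}{p+s\tau}=\frac{(1+p/\tau)\ln(1+\tau/p)-1}{\tau}\ge\frac{\ln(L+1)}\tau ,$$
by (6). Lemma 6 now bounds the sum by $Ap(m+1)\tau/\varepsilon=O(\varepsilon)Ap$. ∎

### D. The Contribution of Masked Flows

Call an active flow masked or exposed according to its status against the other active flows of its counter. This status is determined by $B$.

**Lemma 8:** $\mathbb E\sum_{f\text{ masked}}(P_f-p)^2\,\mathbf 1\{P_f>\tau\}=O(\varepsilon)Ap$.

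*Proof:* Condition on $B$. The vector $\mathbf r=(r_f)$ is then uniform on a box. Fix a masked flow $f$, and call a short relation for $f$ *usable* if each partner $f'$ has $KL\le r_{f'}\le u-1-KL$.

We claim that, for any fixed short relation,
$$\Pr\{Z_f=1,\ \text{the relation is usable}\mid B,Y\}\le1/K .\tag{7}$$
Take a vector $\mathbf r$ in this event. Add $t$ times the coefficient vector of the relation, for $t=1,\dots,K$, with the sign that moves $r_f$ away from its endpoint. This gives $K$ vectors in the box with the same value of $Y$. Different starting vectors give disjoint sets, because the new value of $r_f$ determines $t$. This proves (7).

Let $d_f\ge1$ be the largest number of short relations for $f$ with pairwise disjoint sets of partners. If some relation has no partners, set $d_f=\infty$. That relation is always usable, so $P_f\le1/K<\tau$ and $f$ contributes nothing.

Otherwise fix $d_f$ such relations, and let $E_f$ be the event that more than half are unusable. Summing (7) over them gives
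$$\Pr\{Z_f=1,\ E_f^c\mid B,Y\}\le2/K=\tau/2 .$$
Since $\tau>p$, on the event $P_f>\tau$ we have
$$(P_f-p)^2\le P_f\le2\Pr\{Z_f=1,\ E_f\mid B,Y\}.$$
The relations are unusable independently of each other and of $Z_f$, each with probability at most $2mKL/u\le8m\varepsilon^2$. A union bound gives $\Pr\{E_f\mid B\}\le\xi^{d_f}$, where $\xi=2\varepsilon\sqrt{8m}$. The conditional expected contribution of $f$ is thus at most $2p\,\xi^{d_f}$.

It remains to count flows with small $d_f$. From the active flows of one counter, remove a chain that cannot be extended, and do this $j+1$ times in all. By Lemma 1, at most $m(j+1)$ flows are removed. Every remaining flow is masked by each of the removed chains, so it has $d_f\ge j+1$. Hence at most $m(j+1)$ flows per counter have $d_f=j$. The total contribution is at most
$$2Ap\sum_{j\ge1}m(j+1)\xi^j=O(\varepsilon)Ap .\qquad∎$$

*Proof of Theorem 4:* Every active flow satisfies $\mathbb E[(P_f-p)^2\mid B]\le\mathrm{Var}(Z_f)\le p$. Apply Theorem 3 to each counter and each seed value, with intensity $\mu\nu_i$. The exposed flows then contribute at most $ApT_m$ to $V$. By Lemmas 7 and 8, the masked flows contribute $O(\varepsilon)Ap$. Lemma 5 completes the proof. ∎

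## V. CFSS

We now show that $T_m$ is approached once the counter exceeds $m\log_2W$ bits by a large enough constant.

### A. Definition

Let $m\ge1$, and let $\lambda^*_m$ attain the maximum in (1). We assume that the incoming load is at least $\lambda^*_m$ flows per counter. By Bertrand's postulate there is a prime $Q$ with $2^{b-1}<Q\le2^b$.

**Definition: CFSS$(m,n)$.** Flows are sampled and hashed so that each counter has load $\lambda_m^*$. Each sampled flow also receives a uniform *tag* $j\in[n]$. The seed gives each counter an independent uniform vector $\mathbf v\in\mathbb Z_Q^n$. A packet with tag $j$ adds $v_j$ to its counter, modulo $Q$.

The sketch stores no keys or tags, and treats the first packet of a flow like any other.

### B. Fisher Information

**Theorem 9:** For every $m\ge1$, $R\ge1$ and $\gamma>0$ there are constants $n$ and $c$ such that the following holds for all $W$ and all $b\ge m\log_2W+c$. If $\max_k\theta_k\le R\min_k\theta_k$, then CFSS$(m,n)$ satisfies
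$$\mathbf a^T\mathbf J\mathbf a\ge A(T_m-\gamma)\sum_ka_k^2/\theta_k$$
for every direction $\mathbf a$. In particular, $\eta_k\ge T_m-\gamma$ for all $k$ simultaneously.

*Proof:* Counters are independent, so take $A=1$. Take $c\ge1$, so that $Q>W$. Write $\lambda=\lambda_m^*$, and let $N\sim\mathrm{Poisson}(\lambda)$ be the number of flows.

Normalize $\sum_ka_k^2/\theta_k=1$. Put $\varphi(k)=a_k/\theta_k$ on $[W]$, and $\varphi=0$ elsewhere. Then $\varphi(x_f)$ has mean 0 and variance 1, and $\sum_k\varphi(k)^2\le RW$. The score of the full data is $S=\sum_f\varphi(x_f)$. With $S_0=S\,\mathbf 1\{N\le m\}$,
$$\|S\|^2=\lambda,\qquad\|S-S_0\|^2=\mathbb E[N;\,N>m]=\lambda-T_m .\tag{8}$$
We approximate $S_0$ by a function of the counter and the seed.

Let $X\in\mathbb Z_Q^n$ hold the total packet count of each tag, so that $C=\mathbf v\cdot X$. Let $\mathcal X$ be the set of vectors in $\{0,\dots,W\}^n$ with at most $m$ nonzero entries. Put
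$$\zeta=(nW+1)^m/Q\ \ge\ |\mathcal X|/Q,\qquad\Phi(\mathbf x)=\sum_j\varphi(x_j).$$
On $\mathcal X$ we have $\Phi(\mathbf x)^2\le m\sum_j\varphi(x_j)^2$. Let $\hat X$ be the first $\mathbf x\in\mathcal X$ with $\mathbf v\cdot\mathbf x=C$, and set $\hat S=\Phi(\hat X)$. If there is no such $\mathbf x$, set $\hat S=0$.

Let $\mathcal E_1$ be the event that two flows share a tag. Let $\mathcal E_2$ be the event that some $\mathbf x\in\mathcal X\setminus\{X\}$ has $\mathbf v\cdot\mathbf x=C$. Outside these events $\hat S=S_0$.

We have $\Pr\{\mathcal E_1\}\le\lambda^2/(2n)$, and $\mathcal E_1$ depends only on $N$ and the tags. Given the flows, each $\mathbf x\ne X$ matches $C$ with probability $1/Q$. Hence
$$\mathbb E[S_0^2;\,\mathcal E_1\cup\mathcal E_2]\le m\Big(\frac{\lambda^2}{2n}+\zeta\Big).$$

A nonzero $\hat S$ can differ from $S_0$ in two ways. The first is that $\hat X\ne X$, and
$$\mathbb E[\hat S^2;\,\hat X\ne X]\le\frac1Q\sum_{\mathbf x\in\mathcal X}\Phi(\mathbf x)^2\le\frac{mn(nW+1)^{m-1}RW}{Q}\le mR\zeta .$$
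The second is that $\hat X=X$ and $\mathcal E_1$ occurs. Condition on the tags. For a tag $j$ in use, fixing all but one of its flow sizes shows that $\Pr\{X_j=k\}\le\max_i\theta_i\le R\theta_k$. So $\varphi(X_j)^2$ has conditional mean at most $R$, and
$$\mathbb E[\hat S^2;\,\hat X=X,\ \mathcal E_1]\le mR\,\mathbb E[N;\,\mathcal E_1]\le\frac{mR\lambda^2(\lambda+2)}{2n}.$$

Together these give $\|\hat S-S_0\|^2=O(1/n+\zeta)$, with a constant depending only on $m$ and $R$. By (3) and (8),
$$\mathbf a^T\mathbf J\mathbf a\ge\lambda-\big(\sqrt{\lambda-T_m}+\|\hat S-S_0\|\big)^2 .$$
Finally, $\zeta\le2^{1-c}(n+1)^m$. Choosing $n$ large and then $c$ large proves the claim. ∎

## VI. COMPARING WITH OFSS AND EVICTION

### A. The Staircase

**Theorem 10:** Fix an integer $m\ge1$ and $R\ge1$. Let $W\to\infty$, with
$$b-m\log_2W\to\infty,\qquad(m+1)\log_2W-b\to\infty .$$
Then the supremum of $\eta_k$ over additive sketches with $b$-bit counters tends to $T_m$, uniformly in $A$, $\boldsymbol\theta\in\Theta(W,R)$ and $k\in[W]$.

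*Proof:* The second condition gives $\varepsilon\to0$ in Theorem 4. The first makes Theorem 9 eventually applicable for every $\gamma>0$. ∎

All but an arbitrarily small part of each rise thus occurs within a bounded number of bits of a multiple of $\log_2W$. Table I lists the first steps.

**TABLE I. Limiting yield for $W^m\ll2^b\ll W^{m+1}$ and slowly varying $\boldsymbol\theta$.**

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Optimal load $\lambda_m^*$ | 1 | 1.618 | 2.270 | 2.945 | 3.640 |
| Best additive sketch, $T_m$ | 0.368 | 0.840 | 1.371 | 1.942 | 2.544 |
| Word split into $m$ separate counters, $m/e$ | 0.368 | 0.736 | 1.104 | 1.472 | 1.839 |
| Attained by eviction (Theorem 11) | 1 | 2 | 3 | 4 | 5 |

### B. OFSS

Consider FSS at unit load, ignoring overflow as in [1]. The statistic $e\,\mathbf 1\{C=1\}$ is unbiased for $\theta_1$ and has variance at most $e\theta_1$. Its yield is therefore at least $(1-\theta_1)/e$. By Theorem 4, no additive sketch with $2^b=o(W^2)$ improves on this asymptotically over $\Theta(W,R)$. For $\theta_1$, the simple design of [1] is thus already optimal on the whole first step. CFSS extends the value $1/e$ to every flow size at once.

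On higher steps, one could split the word into $m$ separately hashed counters of equal width. By Theorem 10 their best combined yield tends to $m/e$. Coding across the whole word gains a further factor $eT_m/m$, which tends to $e$ as $m\to\infty$ by the law of large numbers.

### C. Eviction

ESk resets its counter when a flow of higher priority arrives. This update is not invertible, so Theorem 4 does not apply. A direct extension of the scheme of [4], with the sampling front end of [1], shows that the restriction matters on every step.

**Theorem 11:** For every $m\ge1$, $R\ge1$ and $\gamma>0$ there is a constant $c$ with the following property. If $b\ge m\log_2W+c$, a $b$-bit register whose final state is independent of packet order achieves, at a suitable constant load, $\eta_k\ge m-\gamma$ for all $k$ and all $\boldsymbol\theta$ with $\max_k\theta_k\le R\min_k\theta_k$.

*Proof:* Choose the load $\lambda$ so that $\mathbb E\min(N,m)\ge m-\gamma/2$, and give flows uniform tags in $[n]$. Store the $m$ smallest tags seen so far, with their packet counts capped at $W+1$. There are at most $(n(W+1)+1)^m$ states. A tag present at the end was never rejected or evicted, so its capped count is exact.

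Use $\varphi$, $S$ and $\mathcal E_1$ from the proof of Theorem 9. Let $\hat S$ be the sum of $\varphi$ over the stored counts. Let $S_0$ now be the sum of $\varphi(x_f)$ over the $\min(N,m)$ flows with the smallest tags, breaking ties independently of size. Then
$$\|S-S_0\|^2=\lambda-\mathbb E\min(N,m),$$
and $\hat S=S_0$ outside $\mathcal E_1$. Given the tags, the second moments of $\hat S$ and $S_0$ are at most $m^2R$ and $m$. Hence $\|\hat S-S_0\|^2\le(m^2R+m)\lambda^2/n$. Take $n$ large and apply (3). ∎

In the regime of Theorem 10, eviction therefore beats every additive sketch by a limiting factor of at least $m/T_m$. On the first step this factor is $e$.

## VII. CONCLUSIONS

We have determined the limiting flow size information that an additive counter can hold, for slowly varying distributions in the Poisson model. Away from the transitions, it depends on the counter width only through the number $m$ of whole flow sizes that fit, and it equals $T_m$. No choice of group, increments or load does better, even with the flow keys in hand. Random increments modulo a prime reach the limit without keys.

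The staircase is asymptotic in $W$. We have not optimized the constants, and we make no numerical claim for a particular configuration such as $b=32$, $W=1000$. The result also does not cover traffic with most of its mass on a few small sizes, as in many Internet traces, where a typical flow needs far fewer than $\log_2W$ bits. The corresponding limit for such traffic, and the shape of the transition when $2^b$ is comparable to $W^m$, are not settled here.
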